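# The Markov Property in Multi-Fidelity Simulations: Non-Additive Representation and a Gaussian–Student Classification of Regular Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many multi-fidelity emulators rest on a Markov assumption: once a design has been run at one fidelity, further runs at that or any lower fidelity say nothing more about finer outputs on the design. For Gaussian priors this is known to force the linear autoregressive model, and to force separability when imposed in both directions. We prove non-Gaussian counterparts of these facts. (i) On finitely many levels, a prior that is continuous in probability and has positive finite-dimensional densities is Markov if and only if it is a recursive non-additive model with independent links. (ii) With a continuous tuning parameter, continuous paths and two moment bounds, such a prior solves a stochastic differential equation driven by a Gaussian process on the input–output space. (iii) Suppose that coarse outputs arise from the exact solution through such an equation, with smooth, Lipschitz and nondegenerate coefficients. Then the optimal prediction of finer from coarser outputs is pointwise in the input if and only if, up to a change of time and monotone transformations of the outputs, the model is a separable Gaussian or Student-t diffusion. The last result identifies, within this class, when the forward and backward diffusions envisaged in the Diffusion Non-Additive model can coexist.

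*Keywords*: Surrogate Model, Nested Design, Exchangeability, Time Reversal, Student-t Process

## 1 Introduction

A numerical simulator usually has a tuning parameter that trades accuracy against running time. The quantity of interest is the exact solution, which is reached only as this parameter tends to zero. A multi-fidelity emulator places a prior on the outputs at all precisions, so that cheap runs can help to predict expensive or unattainable ones.

A finite element code with mesh size $t$ illustrates two ways of building the prior. One can start from the exact solution and let discretization error accumulate as $t$ grows. Alternatively, one can start from the coarsest mesh and correct the output as $t$ shrinks. In both cases it is natural to suppose that the next output at an input depends on earlier levels only through the current output at that input.

Kennedy and O'Hagan (2000) derived their autoregressive model from this Markov assumption, and Le Gratiet and Garnier (2014) fitted it level by level on nested designs. The Brownian error model of Tuo, Wu and Yu (2014) is Markov in the opposite direction. Geostatistics has the same pair of models (Journel, 1999). O'Hagan (1998) showed that imposing the assumption in both directions leads to a separable covariance. Nonlinear recursions were proposed by Perdikaris et al. (2017) and Heo and Sung (2025). Most recently, Heo, Boutelet, Wang and Sung (2025) introduced the Diffusion Non-Additive (DNA) model

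$$f(t_l,x)=W\big(t_l,x,f(t_{l-1},x)\big),$$

with a nonseparable Gaussian process (GP) prior on $W$. By analogy with Ho, Jain and Abbeel (2020), they view coarsening as a forward diffusion and their recursion as the backward one.

The classical characterizations concern covariances, whereas the nonlinear models are postulated. This leaves three questions. Are there Markov priors beyond the non-additive recursions? What form must the recursion take when every precision is available? When is a non-additive recursion actually the reversal of a forward diffusion? We answer them as follows.

(i) For nondegenerate priors that are continuous in probability, the Markov property is equivalent to a non-additive recursion with independent links (Theorem 1). This fails for degenerate priors and for finite input spaces.

(ii) If the tuning parameter varies continuously, then under path continuity and moment bounds the recursion is a diffusion driven by a GP in the input and the current output (Theorem 2). For regular coefficients, the links over all finite steps are Gaussian only in the linear autoregressive case (Proposition 1).

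(iii) A regular forward diffusion has a pointwise reversal exactly when it is a transformed separable Gaussian or Student-t diffusion (Theorem 3). This is our main result. No distributional form is assumed, so the Student family emerges from the Markov property itself. If the forward noise has the squared exponential input–output kernel of the DNA model, pointwise refinement is suboptimal at every precision, for every mean-square continuous prior on the exact solution (Corollary 1).

Several earlier ideas enter the proofs. Xu et al. (2023) showed that independent random links give consistent transitions between random functions, which is the easy half of Theorem 1. Our converse borrows the principle that indefinitely shareable no-signalling correlations have local hidden variables (Masanes, Acín and Gisin, 2006; Barrett and Leifer, 2009). Theorem 2 parallels the theory of stochastic flows (Baxendale, 1984; Kunita, 1990; Le Jan and Raimond, 2004). That theory starts from transition laws for all tuples of states, while a prior supplies them only at distinct inputs. Theorem 3 begins with the integration by parts behind time reversal (Nelson, 1967; Haussmann and Pardoux, 1986). The closest characterization we know is that of Stöber, Joe and Czado (2013), who single out the Student law by a property of conditional copulas, within the class of normal scale mixtures.

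Section 2 treats finitely many levels, Section 3 treats tunable precision, and Section 4 gives the classification. Section 5 discusses limitations. The proofs are in the Supplementary Materials.

## 2 Markov Models for Multi-Fidelity Data

### 2.1 Problem Setup

Let $f(t,x)\in\mathbb R$ be the output at input $x\in\Omega=[0,1]^d$, $d\ge1$, and tuning parameter $t\in[0,t_1]$. The exact solution is $f(0,\cdot)$. We regard $f$ as random. Given $t_1>\dots>t_L$, write $f_l=f(t_l,\cdot)$. A *design* $\mathcal X$ is a finite tuple of distinct inputs, and $g(\mathcal X)$ is the vector of values of a field $g$ on it.

**Definition 1.** A family of random fields $(g_s)_{s\in I}$, $I\subset\mathbb R$, is *Markov at designs* if, for all $s<u$ in $I$ and every design $\mathcal X$,

$$g_u(\mathcal X)\ \perp\!\!\!\perp\ \{g_r(x):r\le s,\ x\in\Omega\}\ \big|\ g_s(\mathcal X).\tag{1}$$

The prior is *Markov under refinement* if (1) holds with the levels ordered from coarse to fine. It is *Markov under coarsening* if (1) holds in the opposite order.

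The Markov property under refinement says exactly that, for all nested designs $\mathcal X_L\subseteq\dots\subseteq\mathcal X_1$, the law of the data factorizes as

$$p\big(f_1(\mathcal X_1)\big)\prod_{l=2}^L p\big(f_l(\mathcal X_l)\mid f_{l-1}(\mathcal X_l)\big).$$

This is what permits fitting one level at a time. Unlike the ordinary Markov property, (1) is not preserved by reversing the order.

**Assumption 1 (Nondegeneracy).** For every design $\mathcal X$, the field's vector of values on $\mathcal X$ has an almost everywhere positive Lebesgue density.

Every GP with a strictly positive definite kernel satisfies Assumption 1.

### 2.2 Non-Additive Representation

A *random link* is a field $W(x,y)=w_x(\xi,y)$, where $\xi$ is a random element of a Polish space and each $w_x$ is a Borel function. Independence of links means independence of the underlying elements $\xi$.

**Theorem 1.** *Let $f_1,\dots,f_L$ be continuous in probability, and let $f_1,\dots,f_{L-1}$ satisfy Assumption 1. The prior is Markov under refinement if and only if its finite-dimensional distributions are those of a recursion*

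$$f_l(x)=W_l\big(x,f_{l-1}(x)\big),\qquad l=2,\dots,L,\tag{2}$$

*in which $f_1$ and the random links $W_2,\dots,W_L$ are mutually independent.*

A link must assign responses to all values of $y$ at a given input simultaneously, although the prior only ever presents one such value. Kolmogorov's extension theorem therefore does not provide the link, and the next example shows that it need not exist.

**Example 1.** We adapt the box of Popescu and Rohrlich (1994). Take smooth functions $\varphi_1,\varphi_2$ with disjoint supports and points with $\varphi_j(x_j)=1$. Let $\eta_1,\eta_2$ be standard normal and $\epsilon$ a fair sign, all independent. Put $\chi(y,y')=-1$ if $y,y'>0$, and $\chi=1$ otherwise. Define

$$f_1=\eta_1\varphi_1+\eta_2\varphi_2,\qquad f_2=\epsilon\varphi_1+\epsilon\chi(\eta_1,\eta_2)\varphi_2 .$$

If a design meets both sets $\{\varphi_j\ne0\}$, then $f_1(\mathcal X)$ determines $f_1$. Otherwise $f_2(\mathcal X)$ is independent of $f_1$. Hence (1) holds.

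A link would satisfy $W(x_1,y)W(x_2,y')=\chi(y,y')$ for almost all $(y,y')$. Choose a positive and a negative value for each argument and multiply the four equations. The result equates a square to $-1$. Thus Assumption 1 cannot be dropped. On the input space $\{x_1,x_2\}$ the example satisfies Assumption 1, so the theorem also fails for finite input spaces.

**Remark 1.** The models of Perdikaris et al. (2017) and Heo and Sung (2025) have the form (2). The DNA prior shares one link across levels. It satisfies (1) conditionally on $W$, but not after $W$ is integrated out. Indeed, if $W$ has mean $\alpha$ and correlation function $K$, then

$$\mathbb E[f_3(x)\mid f_1(x),f_2(x)]=\alpha+K\big((t_3,x,f_2(x)),(t_2,x,f_1(x))\big)\,(f_2(x)-\alpha),$$

which depends on $f_1(x)$ for the DNA kernel.

## 3 Markov Models with Tunable Precision

### 3.1 Diffusion Representation

A model with tunable precision should be a single prior for all $t$, whichever levels are later run. In this section $s\in[0,t_1]$, and $g_s$ stands for either $f(t_1-s,\cdot)$ or $f(s,\cdot)$.

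**Assumption 2 (Gradual change).** The map $(s,x)\mapsto g_s(x)$ is almost surely continuous. There is a constant $C$ such that, for all $x$ and $s<u$,

$$\mathbb E|g_u(x)-g_s(x)|^4\le C(u-s)^2,\qquad \mathbb E\big|\mathbb E[g_u(x)-g_s(x)\mid g_s(x)]\big|^2\le C(u-s)^2 .$$

**Theorem 2.** *Suppose that $(g_s)$ satisfies (1) and Assumption 2, and that $g_s$ satisfies Assumption 1 for $0<s<t_1$. Then there are deterministic Borel functions $b(s,x,y)\in\mathbb R$ and $\sigma(s,x,y)\in\ell^2$ such that, on an enlarged probability space,*

$$dg_s(x)=b\big(s,x,g_s(x)\big)\,ds+\sum_{k\ge1}\sigma_k\big(s,x,g_s(x)\big)\,dB_k(s)\tag{3}$$

*as an equation in $L^2(\Omega)$. The $B_k$ are independent Brownian motions, independent of $g_0$.*

*Conversely, if $b$ and $\sigma$ are uniformly Lipschitz in $y$ and bounded at $y=0$, then the family obtained by solving (3) at each input satisfies (1).*

Write $z=(x,y)$ and $a(s,z,z')=\langle\sigma(s,z),\sigma(s,z')\rangle$. The noise in (3) is a GP in $z$ with covariance rate $a$ and independent increments in $s$. Thus the GP on the input–output space, which the non-additive literature adopts as a modeling choice, follows from the Markov property for infinitesimal steps. Related equations have been used as deep GP priors by Hegde et al. (2019).

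### 3.2 Gaussian Links over Finite Steps

**Assumption 3 (Regular coefficients).** The functions $b$ and $\sigma$ are continuous on $[0,t_1]\times\Omega\times\mathbb R$ and uniformly Lipschitz in $y$. For each $x$ they are infinitely differentiable in $(s,y)\in(0,t_1)\times\mathbb R$. For $0<s<t_1$, the matrix $(a(s,z_i,z_j))_{i,j\le n}$ is positive definite whenever $x_1,\dots,x_n$ are distinct.

No differentiability in $x$ is required. One example is $b=0$ with

$$a(s,z,z')=\exp\Big\{-\frac{(y-y')^2}{\theta_y}-\sum_{j=1}^d\frac{(x_j-x_j')^2}{\theta_j}\Big\},\tag{4}$$

which is the DNA kernel at a fixed precision.

**Proposition 1.** *Under Assumption 3, suppose that the transition law of (3) on a design is Gaussian for every design, every starting vector and all $0<s<u<t_1$. Then $b$ is affine in $y$ and $\sigma$ does not depend on $y$. Consequently*

$$g_u(x)=\rho_{s,u}(x)g_s(x)+\delta_{s,u}(x),$$

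*where $\rho_{s,u}$ is deterministic and $\delta_{s,u}$ is a GP independent of $g_s$.*

Within the regular class, a Markov prior with GP links for every choice of levels is therefore a Kennedy–O'Hagan model.

## 4 Forward and Backward Diffusions

We now let the exact solution degrade according to (3), with $g_t=f(t,\cdot)$, and ask when refinement is again pointwise.

### 4.1 Gaussian and Student Diffusions

Let $R$ be a continuous, strictly positive definite correlation function on $\Omega$, and let $\nu\in(0,\infty]$. The *Student process* with parameters $(\nu,R)$ is $(\nu/\chi^2_\nu)^{1/2}\delta$, where $\delta\sim\mathcal{GP}(0,R)$ is independent of the chi-squared variable. For $\nu=\infty$ it is $\delta$ itself, and $1/\nu=0$.

Let $N$ be a centered Gaussian field with independent increments in $\tau$ and covariance rate $R$. Let $\beta$ be an independent scalar Brownian motion. Consider

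$$dZ_\tau(x)=-\tfrac12(1-1/\nu)Z_\tau(x)\,d\tau+dN_\tau(x)+\nu^{-1/2}Z_\tau(x)\,d\beta_\tau .\tag{5}$$

At a single input this is a Pearson diffusion (Forman and Sørensen, 2008). The Student process is a reversible invariant law for (5), as checked in Section S4.1. We write $(Z^{\nu,R}_\tau)_{\tau\in\mathbb R}$ for the stationary solution. For $\nu=\infty$ it is the GP with separable covariance $e^{-|\tau-\tau'|/2}R(x,x')$.

### 4.2 Classification

**Theorem 3.** *Let $g_t=f(t,\cdot)$ solve (3) at every input under Assumption 3. Let $f(0,\cdot)$ be mean-square continuous and independent of the Brownian motions. The following are equivalent.*

*(a) For all $0<t<t'<t_1$, every design $\mathcal X$ and every $x\in\mathcal X$, the predictor $\mathbb E[f(t,x)\mid f(t',\mathcal X)]$ is a function of $f(t',x)$ alone.*

*(b) The prior is Markov under refinement on $(0,t_1)$.*

*(c) There are parameters $(\nu,R)$, a smooth increasing function $\tau:(0,t_1)\to\mathbb R$, and deterministic increasing diffeomorphisms $\phi_{t,x}$ of $\mathbb R$ such that, jointly over $0<t<t_1$ and $x\in\Omega$,*

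$$f(t,x)\overset{d}{=}\phi_{t,x}\big(Z^{\nu,R}_{\tau(t)}(x)\big).$$

Every pair $(\nu,R)$ occurs. For $\nu=\infty$, take $f=Z$. For finite $\nu$, take $f=\operatorname{arsinh}(Z/\sqrt\nu)$. Its coefficients are $b=-\frac12\tanh y$ and $\sigma=\nu^{-1/2}(e(x)\operatorname{sech}y,\ \tanh y)$, where $\langle e(x),e(x')\rangle=R(x,x')$, and they satisfy Assumption 3.

Solving (5) conditionally on $\beta$ gives $Z_{\tau'}=\rho Z_\tau+\varsigma\delta$ for $\tau<\tau'$. Here $\delta\sim\mathcal{GP}(0,R)$, the scalars $\rho,\varsigma$ are random, and $Z_\tau$, $\delta$ and $(\rho,\varsigma)$ are independent. Thus a regular model that is Markov in both directions is a transformed autoregressive model with random coefficients. Its dependence across inputs, as measured by the copula, is the same at every precision.

The obstruction for other kernels is already visible at a single precision and on three inputs.

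**Corollary 1.** *In the setting of Theorem 3, fix $t'\in(0,t_1)$. Suppose that for some input $x_0$ the kernel $(y,y')\mapsto a(t',(x_0,y),(x_0,y'))$ has rank at least three, as (4) does. Then there are a design $\mathcal X$ with at most three inputs, an input $x\in\mathcal X$ and $C>0$ such that*

$$\inf_{w}\mathbb E\big|f(t,x)-w(f(t',x))\big|^2\ \ge\ \mathbb E\big|f(t,x)-\mathbb E[f(t,x)\mid f(t',\mathcal X)]\big|^2+C(t'-t)^2$$

*for all $t<t'$ sufficiently close to $t'$. The infimum is over all Borel functions.*

**Remark 2.** Consider a regular additive error model, with $b=0$ and $a=v(t)K_\delta(x,x')$, as in Tuo, Wu and Yu (2014). If (a) holds, identity (S5) below forces $\nu=\infty$ and affine transformations. Letting $t\downarrow0$ shows that the exact solution is a GP whose covariance is a multiple of $K_\delta$. This recovers O'Hagan's separability, with Gaussianity of the exact solution as a conclusion.

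## 5 Conclusion and Discussion

Under the stated assumptions, non-additive recursions exhaust the priors that can be fitted level by level on nested designs, and their tunable versions are diffusions driven by a GP. Requiring the same structure in both directions reduces the regular models to transformations of a family indexed by one correlation function and one number. A regular model in which precision changes the copula across inputs must give up the Markov property in at least one direction.

These results concern the structure of priors and give no cost bounds. Corollary 1 proves a strict loss, but does not show that the loss is large. Theorem 2 produces measurable coefficients, so the smoothness in Theorem 3 is an additional hypothesis. Some nondegeneracy is necessary there, since $b=\sigma=0$ satisfies (a) for any exact solution. The two-sided classification remains open for vector outputs and for finitely many levels.

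---

# Supplementary Materials

## S1 Proof of Theorem 1

Under (2), for $k<l$, the vector $f_l(\mathcal X)$ is a function of $f_k(\mathcal X)$ and of links that are independent of $f_1,\dots,f_k$. This gives (1).

For the converse, fix $l$ and let $(F,G)$ be a jointly measurable modification of $(f_{l-1},f_l)$. One exists by continuity in probability.

**Step 1: making the arguments independent.** Let $X_1,X_2,\dots$ be independent uniform points of $\Omega$, independent of $(F,G)$. For a design $\mathcal X$ of size $k\ge0$, let $P_n^{\mathcal X}$ be the joint law of

$$\mathbf Y=F(\mathcal X),\qquad \mathbf Z=G(\mathcal X),\qquad S_i=(X_i,Y_i,Z_i)=(X_i,F(X_i),G(X_i)),\quad i\le n.$$

Call $\mathbf Y$ and the pairs $U_i=(X_i,Y_i)$ the *arguments*. Call $\mathbf Z$ and the $Z_i$ the *responses*.

Let $\gamma$ be the standard normal law, and put $\mu=\mathrm{Unif}(\Omega)\otimes\gamma$. By Assumption 1, the law of the arguments has the same null sets as $\gamma^{k}\otimes\mu^{n}$. We can therefore define a law $Q_n^{\mathcal X}$ by giving the arguments this product law and keeping the conditional law of the responses given the arguments.

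By (1), applied conditionally on the $X_i$, the conditional law of any subset of the responses depends only on the corresponding arguments. Hence the laws $Q_n^{\mathcal X}$ are consistent under deletion of fixed or random inputs. They are also invariant under permutations of the $S_i$. Their projective limit $Q^{\mathcal X}$ has three properties:

- The sequence $(S_i)$ is exchangeable jointly with $(\mathbf Y,\mathbf Z)$.
- The law of the sequence does not depend on $\mathcal X$.
- The sequence is independent of $\mathbf Y$.

**Step 2: the hidden variable.** We use de Finetti's theorem in the following form (Aldous, 1985, Section 3). If a sequence is exchangeable jointly with a variable $V$, its empirical measures converge to a random measure $\Xi$, and given $(\Xi,V)$ its terms are independent with law $\Xi$.

Apply this under $Q^{\mathcal X}$ with $V=(\mathbf Y,\mathbf Z)$. Then $\Xi$ is independent of $\mathbf Y$, and its law does not depend on $\mathcal X$. By the law of large numbers, the $U$-marginal of $\Xi$ is $\mu$. Thus $U_1$ is independent of $(\Xi,\mathbf Y,\mathbf Z)$.

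**Step 3: no other randomness remains.** Take $\mathcal X=(x)$ and write $(Y_0,Z_0)$ for $(\mathbf Y,\mathbf Z)$. Put

$$v(\Xi,Y_0)=\operatorname{Var}_Q(\arctan Z_0\mid\Xi,Y_0),\qquad \bar v(y)=\mathbb E\,v(\Xi,y).$$

Given $(\Xi,Y_0)$, the variables $Z_0$ and $S_1$ are independent. Conditioning first on $(\Xi,Y_0,S_1)$ therefore gives

$$\mathbb E_Q\big[(\arctan Z_0-\arctan Z_1)^2\mid Y_0,U_1\big]\ge\bar v(Y_0).$$

The left side is a conditional expectation given the arguments, so the inequality also holds under $P_1^{\mathcal X}$. Hence

$$\mathbb E\big[(\arctan G(x)-\arctan G(X_1))^2\ \big|\ \|X_1-x\|<\varepsilon\big]\ge\mathbb E\,\bar v(F(x)).$$

The left side tends to zero with $\varepsilon$, by continuity in probability. By Assumption 1, $\bar v=0$ almost everywhere. Thus $Z_0=w_x(\Xi,Y_0)$ almost surely under $Q^{(x)}$, for some Borel function $w_x$.

**Step 4: conclusion.** By consistency, this identity holds under $Q^{\mathcal X}$ at every input of any design $\mathcal X=(x_j)$. Since $\Xi$ is independent of $\mathbf Y$, the conditional law of $G(\mathcal X)$ given $F(\mathcal X)=\mathbf y$ is the law of $(w_{x_j}(\Xi,y_j))_j$.

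Carry out the construction for each $l$, and take the resulting variables $\Xi$ independent of each other and of $f_1$. On every design, the prior and the recursion (2) are Markov chains with the same initial law and transition kernels. ∎

## S2 Proof of Theorem 2

Under the Lipschitz condition, $g_u(\mathcal X)$ is a function of $g_s(\mathcal X)$ and the Brownian increments after $s$. This proves the converse statement.

For the direct statement, let $\mathcal F_s$ be the natural filtration of $g$, and let $\mu$ be as in Section S1.

**Step 1: coefficients.** Draw $s,x_1,x_2,\dots$ uniformly and independently of each other and of $g$. Put $z_i=(x_i,g_s(x_i))$ and $\Delta_i=g_{(s+h)\wedge t_1}(x_i)-g_s(x_i)$. Define

$$b^h=h^{-1}\mathbb E[\Delta_1\mid s,z_1],\qquad a_0^h=h^{-1}\mathbb E[\Delta_1^2\mid s,z_1],\qquad a^h=h^{-1}\mathbb E[\Delta_1\Delta_2\mid s,z_1,z_2].$$

By Assumption 2 these are bounded in $L^2$. Along a sequence $h\downarrow0$ they converge weakly to Borel functions $b(s,z_1)$, $a_0(s,z_1)$ and $a(s,z_1,z_2)$.

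By (1), for almost all $(s,x_1,x_2)$ the three conditional expectations equal those given $\mathcal F_s$. The $n\times n$ matrix with diagonal entries $a_0^h(s,z_i)$ and other entries $a^h(s,z_i,z_j)$ is therefore symmetric and positive semidefinite. This passes to the weak limit, as one sees by testing with rational vectors. By Assumption 1, the limiting matrix is positive semidefinite for $ds\otimes\mu^n$-almost all $(s,z_1,\dots,z_n)$.

**Step 2: factorization.** Put $\omega=(1+a_0)^{1/2}$ and $\tilde a(s,z,z')=a(s,z,z')/\{\omega(s,z)\omega(s,z')\}$, so that $|\tilde a|\le1$. For bounded $\varphi$, evaluate the quadratic form of the limiting matrix at the vector $(\varphi(z_i)/\omega(s,z_i))_i$. Integrate against $\mu^n$, divide by $n^2$, and let $n\to\infty$. This shows that $\tilde a(s,\cdot,\cdot)$ is the kernel of a nonnegative operator $T_s$ on $L^2(\mu)$, for almost every $s$.

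The compression of $T_s$ to step functions on a finite partition $\{D\}$ has trace

$$\sum_D\mu(D)^{-1}\iint_{D\times D}\tilde a\,d\mu\,d\mu\le1.$$

Hence $T_s$ is of trace class. For an orthonormal basis $(e_k)$, take jointly measurable versions of $\tilde\sigma_k(s,\cdot)=T_s^{1/2}e_k$, and put $\sigma=\omega\tilde\sigma$. Then $a(s,z,z')=\langle\sigma(s,z),\sigma(s,z')\rangle$ almost everywhere.

The bound $\langle\tilde\sigma(s,z),\tilde\sigma(s,z')\rangle\le1$ extends by continuity to all pairs of points in the support of the law of $\tilde\sigma(s,\cdot)$, including equal points. Thus $\|\sigma\|^2\le1+a_0$ almost everywhere.

**Step 3: the equation.** Work in $H=L^2(\Omega)$. Put

$$M_s=g_s-g_0-\int_0^sb(r,\cdot,g_r(\cdot))\,dr,\qquad (\Sigma_sv)(x)=\langle\sigma(s,x,g_s(x)),v\rangle .$$

By Step 2, $\Sigma_s:\ell^2\to H$ is predictable and its squared Hilbert–Schmidt norm is integrable.

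Let $r<u<t_1$, let $\zeta$ be bounded and $\mathcal F_r$-measurable, and let $\varphi\in H$. Then, for small $h$,

$$\mathbb E\Big[\zeta\int_r^u\langle b^h(s,\cdot,g_s),\varphi\rangle ds\Big]=\frac1h\int_r^u\mathbb E[\zeta\langle g_{s+h}-g_s,\varphi\rangle]\,ds\longrightarrow\mathbb E[\zeta\langle g_u-g_r,\varphi\rangle].$$

So $M$ is a continuous square-integrable martingale. Weak convergence of $a^h$ similarly gives

$$\frac1h\int_r^u\mathbb E[\zeta\langle g_{s+h}-g_s,\varphi\rangle^2]\,ds\longrightarrow\mathbb E\Big[\zeta\int_r^u\|\Sigma_s^*\varphi\|^2ds\Big].$$

By the Cauchy–Schwarz inequality, replacing $g$ by $M$ changes the left side by $O(h^{1/2})$. After this replacement, the martingale property shows that the left side tends to $\mathbb E[\zeta(\langle M_u,\varphi\rangle^2-\langle M_r,\varphi\rangle^2)]$. Hence $M$ has quadratic variation $\int\Sigma_s\Sigma_s^*\,ds$.

A continuous square-integrable $H$-valued martingale with this quadratic variation equals $\int\Sigma_s\,dB_s$ for a cylindrical Brownian motion $B$ on an enlarged filtered space (Da Prato and Zabczyk, 2014, Section 8.2). This is (3). ∎

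## S3 Proof of Proposition 1

Fix a design and the terminal time $u$. Let $m(s,\mathbf y)$ and $Q(s,\mathbf y)$ be the mean and covariance of the transition law from $(s,\mathbf y)$. They are continuous by the Lipschitz condition. Let $A=(a(s,z_i,z_j))$, and let $\mathcal L$ be the generator on the design.

The characteristic function of the transition law is $e^\Psi$, where $\Psi=i\xi^\top m-\xi^\top Q\xi/2$. By interior parabolic regularity (Friedman, 1964), it is a smooth solution of the backward equation for $0<s<u$. Thus $\Psi$ is smooth and

$$\partial_s\Psi+\mathcal L\Psi+\tfrac12(\nabla\Psi)^\top A\nabla\Psi=0 .$$

This is a polynomial identity in $\xi$. Its quartic part gives $\nabla(\xi^\top Q\xi)=0$, because $A$ is positive definite. So $Q$ is free of $\mathbf y$, and so is $A=\lim_{u\downarrow s}Q/(u-s)$.

By continuity in the inputs, $a(s,z,z')$ is free of $y,y'$ also when $x=x'$. Hence $\|\sigma(s,x,y)-\sigma(s,x,y')\|^2=0$.

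For a single input, the quadratic part of the identity now reads $\partial_sQ+A(\partial_ym)^2=0$. Thus $m$ is affine in $y$, and so is $b=\lim_{u\downarrow s}(m-y)/(u-s)$. Solving the resulting linear equation gives the last assertion. ∎

## S4 Proofs in Section 4

### S4.1 Preliminaries

For a design $(x_1,\dots,x_n)$, write $Y_t=f(t,\mathcal X)$ and $z_i=(x_i,y_i)$. Write also

$$b_i=b(t,z_i),\qquad a_{ij}=a(t,z_i,z_j),\qquad \partial_i=\partial/\partial y_i,\qquad V_i=\sum_ja_{ij}\partial_j .$$

Gronwall's inequality shows that each $f(t,\cdot)$ is mean-square continuous.

The law of $Y_t$ solves a parabolic forward equation with smooth coefficients. By hypoellipticity (Hörmander, 1967), it has a density $p(t,\mathbf y)$ that is smooth on $(0,t_1)\times\mathbb R^n$. By the strong maximum principle (Friedman, 1964), this density is positive.

Let $p_x$ and $F_x$ be the density and distribution function of $f(t,x)$, and put

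$$c(t,z)=\partial_y\{a(t,z,z)\,p_x\}/p_x .$$

The proof centers on the identity

$$\sum_j\partial_j(a_{ij}\,p)=c(t,z_i)\,p .\tag{S1}$$

Suppose that the outputs are transformed by increasing diffeomorphisms $\psi_x$. By the chain rule, (S1) is preserved, with $a$ and $c$ replaced by

$$\psi_x'(y)\psi_{x'}'(y')\,a(t,z,z')\qquad\text{and}\qquad\psi_x'(y)\,c(t,z)+\psi_x''(y)\,a(t,z,z).\tag{S2}$$

The Student process has density $\pi\propto(1+\mathbf y^\top\mathbf R^{-1}\mathbf y/\nu)^{-(\nu+n)/2}$ on the design, where $\mathbf R=(R(x_i,x_j))$. For $\nu=\infty$, $\pi$ is the normal density. In both cases $(\mathbf R+\mathbf y\mathbf y^\top/\nu)\nabla\log\pi=-(1+n/\nu)\mathbf y$. Therefore

$$\sum_j\partial_j\{(R_{ij}+y_iy_j/\nu)\pi\}=-(1-1/\nu)\,y_i\,\pi .\tag{S3}$$

It follows that the generator of (5) on the design is $(2\pi)^{-1}\nabla\cdot\{\pi(\mathbf R+\mathbf y\mathbf y^\top/\nu)\nabla\}$. A nonexplosive diffusion with a generator of this form is reversible with respect to $\pi$ (Kent, 1978).

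### S4.2 From Pointwise Prediction to (S1)

**Lemma S1.** *Fix $t'\in(0,t_1)$, a design and an index $i$. Put*

$$e(t)=\mathbb E\big|\mathbb E[Y_t^i\mid Y_{t'}]-\mathbb E[Y^i_t\mid Y^i_{t'}]\big|^2 .$$

*If $\liminf_{t\uparrow t'}e(t)/(t'-t)^2=0$, then (S1) holds at $t'$ for this design and index.*

*Proof.* The case $n=1$ is the definition of $c$. Otherwise take $k\ne i$ and $\chi\in C_c^\infty(\mathbb R^n)$, and put $\Phi=\partial_k\chi/p(t',\cdot)$. Then $\mathbb E[\Phi(Y_{t'})\mid Y^i_{t'}]=0$, so

$$\big|\mathbb E[\Phi(Y_{t'})(Y^i_{t'}-Y^i_t)]\big|\le\|\Phi\|_\infty\,e(t)^{1/2}.$$

By Itô's product rule, with $\mathcal L$ the generator, the expectation on the left equals

$$\int_t^{t'}\mathbb E\big[(\Phi b_i+V_i\Phi)(r,Y_r)+(Y_r^i-Y_t^i)\,\mathcal L\Phi(r,Y_r)\big]\,dr .$$

Divide by $t'-t$ and let $t\uparrow t'$ along a sequence attaining the lower limit. We obtain $\mathbb E[\Phi b_i+V_i\Phi]=0$ at $t'$. The first term has mean zero, because $b_i$ depends only on $y_i$.

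Put $\tilde c=p^{-1}\sum_j\partial_j(a_{ij}p)$. Integration by parts gives $\int\tilde c\,\partial_k\chi=0$. Since $\chi$ and $k\ne i$ are arbitrary, $\tilde c$ depends only on $y_i$.

To identify $\tilde c$, apply $\mathbb E[V_i\Phi]=-\mathbb E[\tilde c\,\Phi]$, which is valid for all $\Phi\in C_c^\infty$, to $\Phi=\eta(y_i)\zeta(\mathbf y/N)$. Here $\eta$ and $\zeta$ are smooth and compactly supported, and $\zeta=1$ near the origin. Since $|a_{ij}|\le C(1+|y_i|)(1+|y_j|)$, the terms containing derivatives of $\zeta$ are bounded and tend to zero as $N\to\infty$. Hence $\mathbb E[a_{ii}\eta']=-\mathbb E[\tilde c\,\eta]$ for all $\eta$, which means $\tilde c=c(t',z_i)$. ∎

### S4.3 Classification at a Fixed Precision

Let $G_\nu$ be the distribution function of the univariate Student law, standard normal for $\nu=\infty$. We suppress $t$ in this subsection.

**Lemma S2.** *Fix $t\in(0,t_1)$, and suppose that (S1) holds for all indices and all designs with at most three inputs. Then there are parameters $(\nu,R)$ and $\lambda>0$ such that the maps*

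$$\psi_x=G_\nu^{-1}\circ F_x\tag{S4}$$

*satisfy, for all $z,z'$,*

$$\psi_x'(y)\,\psi_{x'}'(y')\,a(z,z')=\lambda\{R(x,x')+\psi_x(y)\psi_{x'}(y')/\nu\}.\tag{S5}$$

*If (S1) holds for all designs, then $\psi_x(f(t,x))$ is the Student process with parameters $(\nu,R)$.*

*Proof.* **Step 1: normalization.** Transform the output at $x$ by $y\mapsto\int_0^y\|\sigma(x,r)\|^{-1}dr$. This map is onto $\mathbb R$ because $\sigma$ grows at most linearly, and it induces a homeomorphism of $\Omega\times\mathbb R$. By (S2), we may therefore assume that

$$a(z,z)=1,\qquad c=(\log p_x)',\qquad |a(z,z')|<1\ \text{ for }x\ne x'.$$

The kernel remains jointly continuous, and the field remains continuous in probability. The median of $p_x$ is unique, so it is a continuous function of $x$.

**Step 2: on three inputs, the bracket $[V_1,V_2]$ lies in the span of $V_1$ and $V_2$.** Let $q$ be the conditional density of $y_3$ given $(y_1,y_2)$. Comparing (S1) for three inputs and for two gives

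$$\sum_{j\le2}a_{ij}\partial_jq+\partial_3(a_{i3}q)=0,\qquad i=1,2.$$

Define $w_1,w_2$ by $\sum_{j\le2}a_{ij}w_j=a_{i3}$ for $i=1,2$. The matrix of this system is free of $y_3$, so

$$\partial_jq+\partial_3(w_jq)=0,\qquad j=1,2.\tag{S6}$$

Put $H_j=\partial_j+w_j\partial_3$ and $J=\partial_1(w_2q)-\partial_2(w_1q)$. By (S6),

$$\partial_3J=0,\qquad J=q\,(H_1w_2-H_2w_1).$$

For $\chi\in C_c^\infty(\mathbb R^2)$,

$$\iint\chi J\,dy_1dy_2=\iint(w_1\partial_2\chi-w_2\partial_1\chi)\,q\,dy_1dy_2 .$$

The left side is constant in $y_3$. The right side is integrable in $y_3$, because $q$ is a conditional density and the $w_j$ are bounded on $\operatorname{supp}\chi\times\mathbb R$. So both sides vanish. Hence $J=0$ and $[H_1,H_2]=0$. Since $V_i=\sum_{j\le2}a_{ij}H_j$ for $i=1,2$, the claim follows.

**Step 3: a three-point identity.** Give $\mathbb R^3$ the Riemannian metric $(a_{ij})^{-1}$, with Levi-Civita connection $\nabla$. Then $V_i=\operatorname{grad}y_i$ and $\langle V_i,V_j\rangle=a_{ij}$. Symmetry of the Hessians of the $y_i$ gives

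$$\nabla_{V_i}V_j+\nabla_{V_j}V_i=\operatorname{grad}a_{ij}.$$

In particular, $\nabla_{V_i}V_i=0$.

Since $a_{12}$ depends only on $(y_1,y_2)$, the sum of $\nabla_{V_1}V_2$ and $\nabla_{V_2}V_1$ lies in the span of $V_1,V_2$. By Step 2, so does their difference. Also, $\nabla_{V_2}V_1$ is orthogonal to the unit field $V_1$. Therefore

$$\nabla_{V_2}V_1=h(z_1,z_2)(V_2-a_{12}V_1),\qquad h(z_1,z_2)=\frac{\partial_2a_{12}+a_{12}\partial_1a_{12}}{1-a_{12}^2},\tag{S7}$$

where the coefficient is found by taking the inner product with $V_2$. The symmetry $\langle\nabla_{V_2}V_1,V_3\rangle=\langle\nabla_{V_3}V_1,V_2\rangle$ now reads

$$\{h(z_1,z_2)-h(z_1,z_3)\}\,(a_{23}-a_{12}a_{13})=0 .$$

Fix $z_1$ and a point $z$ whose input differs from $x_1$. By continuity, the second factor is positive for all $z_2,z_3$ in a neighborhood of $z$. So $h(z_1,\cdot)$ takes equal values at any two points of this neighborhood with distinct inputs. Two points with the same input can be compared through a third. Thus $h(z_1,\cdot)$ is locally constant.

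Consequently $h(z_1,z_2)=h_{x_1,D}(y_1)$, where $D$ is the connected component of $\Omega\setminus\{x_1\}$ containing $x_2$. There are at most two components, and each has $x_1$ in its closure. (Hessian equations of this kind are classical in the study of concircular fields; see Tashiro, 1965. We solve ours directly.)

**Step 4: equations at two inputs.** Fix $x_1\ne x_2$. Write $a=a_{12}$, $h_1(y_1)=h(z_1,z_2)$ and $h_2(y_2)=h(z_2,z_1)$. On $\mathbb R^2$ we have $V_1=\partial_1+a\partial_2$ and $V_2=a\partial_1+\partial_2$. Equation (S7) says that $V_2a=(1-a^2)h_1$ and $V_1a=(1-a^2)h_2$. Equivalently,

$$\partial_1a=h_2-ah_1,\qquad\partial_2a=h_1-ah_2 .\tag{S8}$$

Equality of the mixed derivatives gives $h_1'+h_1^2=h_2'+h_2^2$. Both sides must equal a constant. This Riccati equation has solutions on the whole line only if the constant is $k^2$ for some $k\ge0$.

- If $k=0$, the only such solution is zero. Then $a$ equals a constant $r$.
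- If $k>0$, the solutions are $\pm k$ and $k\tanh\theta_i$, where $\theta_i=k(y_i-m_i)$ for a constant $m_i$. By (S8), the bounded function $\hat a=a-h_1h_2/k^2$ satisfies $\partial_i\hat a=-h_i\hat a$.

Next put $u_i(y_i)=c(z_i)-h_i(y_i)$ and $\Lambda=\log p+\frac12\log(1-a^2)$, where $p$ is the bivariate density. From (S1) and (S8),

$$V_i\Lambda=u_i,\qquad [V_1,V_2]=h_2(V_1-aV_2)-h_1(V_2-aV_1).$$

Applying the second identity to $\Lambda$ gives

$$a\,\{(u_2'+h_2u_2)-(u_1'+h_1u_1)\}=h_2u_1-h_1u_2 .\tag{S9}$$

**Step 5: the solutions $\pm k$ do not occur.** Suppose that $h_{x_1,D}\equiv\epsilon k$, with $k>0$ and $\epsilon=\pm1$. Take any $x_2\in D$. Boundedness of $\hat a$ forces $\hat a=0$, so $a=\epsilon h_2/k$. Since $|a|<1$, we have $a=\epsilon\tanh\theta_2$.

For fixed $y_1$, equation (S9) becomes

$$\tanh\theta_2\,(u_2'+h_2u_2)+ku_2=C\tanh\theta_2,\qquad C=u_1'+2\epsilon ku_1 .$$

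Multiplying by $\cosh^2\theta_2$ gives $(u_2\sinh\theta_2\cosh\theta_2)'=C\sinh\theta_2\cosh\theta_2$. Integrating from $m_2$ gives $u_2=(C/2k)\tanh\theta_2$. Hence $(\log p_{x_2})'$ is odd about $m_2$, and $m_2$ is the median of $p_{x_2}$.

The medians are bounded, so $|a((x_1,0),(x_2,0))|=|\tanh(km_2)|$ stays away from one as $x_2\to x_1$ in $D$. This contradicts the continuity of $a$.

For $k>0$, both $h_i$ are therefore hyperbolic tangents. Solving for $\hat a$ gives, for a constant $r$,

$$a=\frac{\sinh\theta_1\sinh\theta_2+r}{\cosh\theta_1\cosh\theta_2}.\tag{S10}$$

**Step 6: the marginal laws.** Suppose that $r\ne0$ for the pair $(x_1,x_2)$.

If $k=0$, then (S9) says that $(\log p_{x_1})''$ and $(\log p_{x_2})''$ equal the same constant. Both laws are then normal, with a common variance $1/\lambda$.

If $k>0$, put $s_i=\sinh\theta_i$ and $U_i(s_i)=u_i\cosh\theta_i$. Then $u_i'+h_iu_i=kU_i'(s_i)$, and (S9) becomes

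$$(s_1s_2+r)\{U_2'(s_2)-U_1'(s_1)\}=s_2U_1(s_1)-s_1U_2(s_2).$$

Let $\alpha_i=U_i(0)$. Setting each variable to zero in turn gives, for a common constant $\beta$,

$$U_1=\alpha_1+\beta s_1+\frac{\alpha_2}{2r}s_1^2,\qquad U_2=\alpha_2+\beta s_2+\frac{\alpha_1}{2r}s_2^2 .$$

Substitute these back. The coefficient of $s_1s_2^2$ gives $\alpha_1/r=-\alpha_1/(2r)$, so $\alpha_1=0$. Likewise $\alpha_2=0$. Thus $c(z_i)=(\beta+k)\tanh\theta_i$, and

$$p_{x_i}(y)\propto\cosh^{-\nu}\{k(y-m_i)\},\qquad \nu=-(\beta+k)/k .$$

Integrability gives $\nu>0$.

**Step 7: conclusion.** Fix $x_1$ and $D$. Then $r\ne0$ for all $x_2\in D$ near $x_1$. For $k=0$ this holds because $r=a\to1$. For $k>0$, evaluate (S10) at $y_1=y_2=m_1$ and use the same limit.

So Step 6 applies to every pair $(x_1,D)$. The density $p_{x_1}$ determines whether $k=0$, and otherwise determines $k$, $m_1$ and $\nu$. Hence $h_{x_1,D}$ does not depend on $D$. By Step 4, all inputs share the same $k$. By Step 6, the parameter $\nu$ (or $\lambda$, if $k=0$) is locally constant, and therefore constant on $\Omega$.

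Let $m(x)$ be the median of $p_x$, and define

$$R(x,x')=a\big((x,m(x)),(x',m(x'))\big).$$

This is a continuous, strictly positive definite correlation function, and it equals $r$ for each pair of distinct inputs.

If $k=0$, take $\nu=\infty$. Then $\psi_x(y)=\sqrt\lambda\,(y-m(x))$. If $k>0$, then $\psi_x(y)=\sqrt\nu\sinh\{k(y-m(x))\}$, and we take $\lambda=\nu k^2$. In both cases (S5) holds for $x\ne x'$. It extends to $x=x'$ by continuity.

Finally, transform the outputs by $\psi_x$. The case $n=1$ of (S3) shows that the transformed function $c$ is

$$-\lambda(1-1/\nu)\,y .\tag{S11}$$

Since $(a_{ij})$ is invertible, (S1) determines $\nabla\log p$, and hence $p$. By (S3), the Student density is a solution. This proves the last assertion. ∎

### S4.4 Proof of Theorem 3

**(c) implies (b).** The solution of (5) satisfies (1) by the converse part of Theorem 2. Its time reversal has the same finite-dimensional distributions, so it also satisfies (1). The property is preserved by increasing changes of time and by bijections of the individual outputs.

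**(b) implies (a).** Apply (1) to the design consisting of $x$ alone.

**(a) implies (c).** By Lemma S1, identity (S1) holds for all designs and all $t\in(0,t_1)$. Lemma S2 gives parameters $\nu_t$, $R_t$ and $\lambda_t$. We first show that $\nu_t$ and $R_t$ are constant.

Put $v=b-c/2$, which is smooth in $(t,y)$. By (S1), the forward equation on any design is

$$\partial_tp+\sum_i\partial_i\{v(t,z_i)\,p\}=0 .\tag{S12}$$

For $\chi\in C_c^\infty(\mathbb R)$, Itô's formula applied to $y\mapsto\int_y^\infty\chi$ gives $\frac{d}{dt}\int\chi F_x=-\int\chi\,v\,p_x$. Hence $F_x$ is smooth in $(t,y)$ and

$$\partial_tF_x+v\,\partial_yF_x=0 .\tag{S13}$$

For $\Phi\in C_c^\infty((0,1)^n)$, the function $\Phi(F_{x_1}(t,y_1),\dots,F_{x_n}(t,y_n))$ has compact support in $\mathbf y$, locally uniformly in $t$. By (S12) and (S13), its integral against $p$ is constant in $t$. The copula of $f(t,\mathcal X)$ therefore does not depend on $t$.

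The bivariate copulas determine the parameters. The probability that two outputs both exceed their medians is $\frac14+\frac1{2\pi}\arcsin R(x,x')$, which determines $R$. The copula density at $(\frac12,\frac12)$ is

$$\big\{2\pi\sqrt{1-R(x,x')^2}\;G_\nu'(0)^2\big\}^{-1},\qquad G_\nu'(0)=\frac{\Gamma((\nu+1)/2)}{\sqrt{\nu\pi}\,\Gamma(\nu/2)} .$$

The digamma function $\mathsf d$ is strictly concave, so $\mathsf d(u+\frac12)-\mathsf d(u)>\frac12\{\mathsf d(u+1)-\mathsf d(u)\}=1/(2u)$. Thus $G_\nu'(0)$ is strictly increasing on $(0,\infty]$, and it determines $\nu$. We conclude that $(\nu_t,R_t)=(\nu,R)$ for all $t$.

The function $\psi=G_\nu^{-1}\circ F_x$ is now smooth in $(t,y)$, and $\partial_t\psi=-v\psi'$ by (S13). By (S5), $\lambda_t$ is smooth and positive. Put $\tilde Z_t(x)=\psi(t,x,f(t,x))$. By Itô's formula, (S2) and (S11), its drift is

$$-v\psi'+b\psi'+\tfrac12a\psi''=\tfrac12(c\psi'+a\psi'')=-\tfrac12\lambda_t(1-1/\nu)\tilde Z_t(x),$$

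where $a=a(t,z,z)$. By (S5),

$$d\langle\tilde Z(x),\tilde Z(x')\rangle_t=\lambda_t\{R(x,x')+\tilde Z_t(x)\tilde Z_t(x')/\nu\}\,dt .$$

Choose $\tau$ with $\tau'(t)=\lambda_t$. On every design, $\tilde Z$ solves the martingale problem of (5) in the time scale $\tau$, and it has the Student law at each time. Equation (5) is linear, so its solutions are unique in law. Hence $\tilde Z$ has the finite-dimensional distributions of $Z^{\nu,R}_{\tau(\cdot)}$. Taking $\phi_{t,x}=\psi(t,x,\cdot)^{-1}$ proves (c). ∎

### S4.5 Proof of Corollary 1

If (S1) held at $t'$ for all designs with at most three inputs, then (S5) would give the kernel rank at most two at $x=x'=x_0$. So (S1) fails for some such design and some index $i$. By Lemma S1, $\liminf_{t\uparrow t'}e(t)/(t'-t)^2>0$.

Take $x=x_i$. The infimum in the corollary is attained by $\mathbb E[f(t,x)\mid f(t',x)]$. By orthogonality, it exceeds the mean squared error of $\mathbb E[f(t,x)\mid f(t',\mathcal X)]$ by exactly $e(t)$. ∎
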